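\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype,booktabs,array}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Ac}{\mathfrak a}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Gc}{\mathcal G_c}
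\title{Optimal tomography of mixed fermionic Gaussian states needs a quantum memory of nearly quadratic size, and quadratic size suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rubin proved that learning a mixed fermionic Gaussian state on $m$ modes to trace distance $\epsilon$ takes $\Omega(m^3/\epsilon^2)$ copies if no quantum information is kept from one copy to the next, and asked what happens when $s$ qubits are kept. We show that the copy complexity is then
\[
\Omega\Big(\frac{m^2}{\epsilon^2}+\frac{m^4}{(m+s\log^3(m/\epsilon))\,\epsilon^2}\Big)
\qquad\text{and}\qquad
O\Big(\frac{m^2}{\epsilon^2}+\frac{m^4}{(m+s)\,\epsilon^2}\Big)
\]
for all $m$, all $s$ and all $\epsilon\le1/3600$. The memory may stay coherent throughout the experiment and interact with each copy through an arbitrary, adaptively chosen instrument. The cubic bound therefore survives $m/\log^3(m/\epsilon)$ qubits of memory, and the collective rate $m^2/\epsilon^2$ needs $\Omega(m^2/\log^3(m/\epsilon))$ qubits. The proof bounds the Fisher information of any such protocol on $n$ copies by $O(m+s\log^3(2n))$ per copy, through an induction that repeatedly doubles the length of the stream. The upper bound holds in purified distance and with no promise on the spectrum. Its protocol stores no copies: it uses the memory as a bank of weakly coupled probes, and for $s=m^2$ it saves a factor of order $\sqrt m$ over every protocol that uses the same memory to collect blocks of copies.
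\end{abstract}

\section{Introduction and main result}\label{sec:intro}

A fermionic Gaussian state on $m$ modes is specified by $p=m(2m-1)$ real numbers, the entries of its covariance matrix. How many copies it takes to learn the state to trace distance $\epsilon$ depends on the coherence available to the learner. A joint measurement of all copies needs $\Theta(m^2/\epsilon^2)$ of them, by the work of Walter and Witteveen \cite{WW25} and of Chen, Fanizza, Girardi, Lami, Mele, Walter and Witteveen \cite{CFG26}. Rubin \cite[Thm.~1.1]{Rub26a} showed that adaptive measurements of single copies need $\Omega(m^3/\epsilon^2)$, and later that this rate is attained on all Gaussian states \cite[Thm.~2.2]{Rub26c}. He also treated joint measurements on blocks of $k\le m$ copies. On the class $\Gc$ of states whose covariance matrix has operator norm at most $1-c$, with $c$ fixed, they need $\Theta(m^3/(k\epsilon^2))$ copies \cite[Thm.~3.4]{Rub26b}, \cite[Thm.~2.3]{Rub26c}. Near the vacuum they need $\Omega(m^3/(\sqrt k\,\epsilon^2))$ \cite[Thm.~5.5]{Rub26b}.

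These single-copy and block lower bounds require the learner to become entirely classical after each copy or block. They do not apply to a device with one qubit that is never reset, since that qubit makes the whole experiment a single block. Question~10.5 of \cite{Rub26a} asks for the copy complexity on $\Gc$ as a function of the number of retained qubits, and for the amount of memory that the collective rate requires. We answer both parts up to a polylogarithmic factor, on $\Gc$ and also on the class of all Gaussian states.

We write $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_{\op}$ for the trace, Frobenius and operator norms, and $|\cdot|$ for the Euclidean norm of a vector. The trace distance is $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$, and it is at most the purified distance $P(\rho,\sigma)=(1-\|\sqrt\rho\sqrt\sigma\|_1^2)^{1/2}$. Logarithms are natural unless marked, and $C$ is an absolute constant that may change from line to line.

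An \emph{$s$-qubit protocol} has a register of dimension $2^s$, initially in a fixed state, and an unlimited classical record. The copies arrive one by one. At each arrival the protocol applies a quantum instrument to the register and the copy. The instrument is any measurable function of the record, and it returns a classical outcome, which is appended to the record, together with the new content of the register. After the last copy the protocol measures the register and computes its answer from the record. Randomness, ancillas and workspace within a step are part of the instrument and are free; only what survives between two arrivals is counted. The case $s=0$ is the model of \cite[Thm.~1.1]{Rub26a}.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ with the following property. Let $m\ge1$, $s\ge0$ and $0<\epsilon\le1/3600$. Suppose that an $s$-qubit protocol, given $N$ copies of any mixed fermionic Gaussian state $\rho$ on $m$ modes, returns a density matrix $\hat\rho$ with $T(\hat\rho,\rho)\le\epsilon$ with probability at least $2/3$. Then
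\begin{equation}\label{eq:main}
N\ \ge\ \frac{c_0}{\epsilon^2}\Big(m^2+\frac{m^4}{m+s\log^3(m/\epsilon)}\Big).
\end{equation}
The conclusion also holds if success is required only on $\Gc$, provided $\tanh(120\sqrt3\,\epsilon)\le1-c$.
\end{theorem}

\begin{theorem}\label{thm:upper}
For all $m\ge1$, $s\ge0$ and $0<\epsilon\le1$ there is an $s$-qubit protocol that uses at most
\begin{equation}\label{eq:upper}
\frac{C}{\epsilon^2}\Big(m^2+\frac{m^4}{m+s}\Big)
\end{equation}
copies of an arbitrary fermionic Gaussian state $\rho$ on $m$ modes, pure or mixed, and returns a Gaussian state $\hat\rho$ with $P(\hat\rho,\rho)\le\epsilon$ with probability at least $2/3$.
\end{theorem}

\begin{corollary}\label{cor:main}
Let $0<\epsilon\le1/3600$, and consider tomography of all fermionic Gaussian states in trace distance.
\begin{enumerate}
\item[(i)] With $s=O(m/\log^3(m/\epsilon))$ qubits the copy complexity is still $\Theta(m^3/\epsilon^2)$.
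\item[(ii)] The rate $O(m^2/\epsilon^2)$ is attained with $m^2$ qubits. For large $m$ it requires $\Omega(m^2/\log^3(m/\epsilon))$ qubits.
\item[(iii)] For $1\le k\le m$, a memory of $(k-1)m$ qubits permits $O(m^3/(k\epsilon^2))$ copies. For large $m$ and small $\epsilon$ this is smaller by a factor $\Omega(\sqrt k)$ than the cost of every protocol on blocks of $k$ copies.
\end{enumerate}
\end{corollary}

Parts (i) and (ii) are read off from the two theorems. Part (iii) compares Theorem~\ref{thm:upper} with the near-vacuum bound \cite[Thm.~5.5]{Rub26b} quoted above.

\paragraph{Results and uses.}
Up to the logarithms, memory is of no use below $m$ qubits, reduces the number of copies in inverse proportion between $m$ and $m^2$ qubits, and is of no further use beyond $m^2$. Table~\ref{tab:rates} sets this beside the earlier rates. Two ingredients can be used on their own. Proposition~\ref{prop:fisher} limits the Fisher information of every measurement that can be carried out with $s$ qubits. Proposition~\ref{prop:metric} converts a weighted covariance error into purified distance, and it remains valid at pure states.

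\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Resource & States & Copies, times $\epsilon^2$ & Reference\\
\midrule
No quantum memory & all & $\Theta(m^3)$ & \cite{Rub26a,Rub26c}\\
Blocks of $k\le m$ copies & $\Gc$, $c$ fixed & $\Theta(m^3/k)$ & \cite{Rub26b,Rub26c}\\
Blocks of $k\le m$ copies & all & $\Omega(m^3/\sqrt k)$ & \cite{Rub26b}\\
Unlimited memory & all & $\Theta(m^2)$ & \cite{WW25,CFG26}\\
\midrule
$s$ persistent qubits & $\Gc$ or all & $\Omega\big(m^2+m^4/(m+s\log^3(m/\epsilon))\big)$ & Theorem~\ref{thm:main}\\
$s$ persistent qubits & all & $O\big(m^2+m^4/(m+s)\big)$ & Theorem~\ref{thm:upper}\\
\bottomrule
\end{tabular}
\caption{Tomography of fermionic Gaussian states to small trace distance $\epsilon$, with success probability $2/3$. Every model allows classical adaptivity.}
\label{tab:rates}
\end{table}

\paragraph{Mechanism and credit.}
We keep the hard family of \cite{Rub26a}, its formula for the score, and its route from Fisher information to trace distance through the van Trees inequality. The step that has to be replaced is the budget itself. With a persistent register, an outcome may carry information about every earlier copy, so the budget cannot be checked one copy at a time.

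Hayashi's pinching inequality \cite{Hay02} allows the register to be measured at any chosen moment, at the price of a factor $2^s$ in all probabilities. Fisher information behaves badly under such a factor, so we bound it by an exponential quantity $Z_k$, attached to streams of $k$ copies. This quantity is a sum over outcomes of suprema of penalised likelihoods, in the spirit of Shtarkov's sum \cite{Sht87}; here the supremum runs over subgaussian priors. Suppressing its parameters, we prove
\[
Z_{2k}\le2^sZ_k^2\qquad\text{and}\qquad Z_{2k}'\le Z_{2k}^{1/2},
\]
where $Z'$ uses priors of about half the variance. The second inequality comes from adding two independent samples of the prior, and it works because Gaussian exponentials commute up to a dimension-free error (Section~\ref{sec:exp}). Each doubling of the stream thus adds only $O(s)$ to $\log Z$ (Section~\ref{sec:fisher}). To our knowledge this induction is new.

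The protocol of Theorem~\ref{thm:upper} attaches one small phase register to each of many observables. That idea goes back to Jordan's gradient algorithm \cite{Jor05} and its use for expectation values by Huggins et al.\ \cite{HWM22}, who also split the observables into groups to save space. Weak measurement of many observables on shared copies appears in shadow tomography \cite{Sin24,OM26}, and our probes start in the sine state of Bu\v zek, Derka and Massar \cite{BDM99}. Adaptive refinement in a Bures $\chi^2$ metric is used for qudits by Flammia and O'Donnell \cite{FO24}, and Rubin \cite{Rub26c} matches the measurement noise to the metric for single fermionic copies. What we add is a bound on the mutual disturbance of up to $p$ probes of constant size, which stays uniform as modes become pure (Sections~\ref{sec:metric} and~\ref{sec:tight}).

\paragraph{What is claimed and what is not.}
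The two theorems agree up to constants when $s=O(m/\log^3(m/\epsilon))$ and when $s=\Omega(m^2)$. In between they differ by at most a factor $O(\log^3(m/\epsilon))$, which we do not remove. That factor is polylogarithmic in $m$ for inverse-polynomial accuracy, but for exponentially small $\epsilon$ and $s\ge1$ the bound \eqref{eq:main} reduces to the collective one. Constants are not optimised, so at $s=0$ we recover the order of \cite[Thm.~1.1]{Rub26a} and its accuracy range, but not its explicit constant. The copy budget is fixed in advance, and no bosonic statement is made.

\section{Setting and normalisation}\label{sec:setting}

The Majorana operators $c_1,\dots,c_{2m}$ are Hermitian, satisfy $\{c_a,c_b\}=2\delta_{ab}I$ and generate all operators on the Fock space $(\mathbb C^2)^{\otimes m}$. For $x\in\mathbb C^{2m}$ put $c(x)=\sum_ax_ac_a$. Complex $2m\times2m$ matrices carry the inner product $\langle X,Y\rangle=\tr(X^\dagger Y)$, and $\Ac$ denotes the real antisymmetric ones. We identify $u\in\Ac$ with the vector $(u_{ab})_{a<b}\in\R^p$, so that $\|u\|_F^2=2|u|^2$. For a complex antisymmetric $X$ and for $\theta\in\R^p$ define
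\[
K_X=\frac i2\sum_{a,b}X_{ab}c_ac_b,\qquad \rho_\theta=\frac{e^{K_\theta}}{\Tr e^{K_\theta}} .
\]
Thus $K_u=\sum_ju_jB_j$ for $u\in\R^p$, where $B_1,\dots,B_p$ list the Hermitian involutions $ic_ac_b$, $a<b$.

A \emph{covariance matrix} is a $\Gamma\in\Ac$ with $\|\Gamma\|_{\op}\le1$. The Gaussian state $\sigma_\Gamma$ is the state with $\Tr(\sigma_\Gamma c_ac_b)=(I-i\Gamma)_{ab}$ whose higher moments obey Wick's theorem \cite{Bra05}. In particular $\Tr(\sigma_\Gamma K_u)=\frac12\langle u,\Gamma\rangle$.

A real rotation brings any $u\in\Ac$ to its normal form, a direct sum of $2\times2$ antisymmetric blocks with values $t_1,\dots,t_m\ge0$. Then $K_u=\sum_jt_jZ_j$ with commuting involutions $Z_j$ and $\sum_jt_j^2=|u|^2$. The state $\rho_u$ is Gaussian of full rank, and its covariance matrix has norm $\max_j\tanh t_j$ \cite[Lemma~2.1 and Eq.~(2.3)]{Rub26a}.

\begin{lemma}[quadratic operators]\label{lem:quad}
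Let $X,Y$ be complex antisymmetric, $u\in\Ac$ and $t\in\R$.
\begin{enumerate}
\item[(i)] With $R=e^{2iX}$ we have $e^{K_X}c(x)e^{-K_X}=c(Rx)$ and $e^{K_X}K_Ye^{-K_X}=K_{RYR^{-1}}$.
\item[(ii)] The state $e^{itK_u}\sigma_\Gamma e^{-itK_u}$ is Gaussian with covariance matrix $e^{-2tu}\Gamma e^{2tu}$.
\item[(iii)] $\|K_X\|_{\op}\le\|X\|_1$ and $\|K_u\|_{\op}\le\sqrt m\,|u|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The anticommutation relations give $[K_X,c(x)]=c(2iXx)$. Exponentiating and using $R^T=R^{-1}$ gives (i), and (ii) follows from the case $X=itu$. The identity $\{c(x),c(x)^\dagger\}=2|x|^2I$ gives $\|c(x)\|_{\op}\le\sqrt2|x|$, so the first bound in (iii) follows from a singular value decomposition of $X$. The second is $\sum_jt_j\le\sqrt m|u|$.
\end{proof}

For a covariance matrix $\Gamma$ let $\Jc_\Gamma(X)=\frac i2(\Gamma X+X\Gamma)$. In an orthonormal eigenbasis of $i\Gamma$, with eigenvalues $x_j\in[-1,1]$, this map multiplies the entry $X_{jl}$ by $(x_j+x_l)/2$. It is therefore a self-adjoint contraction. We write $\Var_\Gamma$ for the variance in the state $\sigma_\Gamma$.

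\begin{lemma}[variance]\label{lem:var}
For $u\in\Ac$, $\ \Var_\Gamma(K_u)\le\langle u,(\id-\Jc_\Gamma^2)u\rangle\le2|u|^2$.
\end{lemma}

\begin{proof}
Put $M=I-i\Gamma$. By Wick's theorem and the antisymmetry of $u$,
\[
\Var_\Gamma(K_u)=\tfrac12\sum_{a,b,c,d}u_{ab}u_{cd}M_{ac}M_{bd}=\tfrac12\langle u,(I-i\Gamma)u(I+i\Gamma)\rangle .
\]
In the eigenbasis of $i\Gamma$ we have $|u_{jl}|=|u_{lj}|$, because $u$ is anti-Hermitian. The variance is therefore $\frac12\sum_{j,l}(1-x_jx_l)|u_{jl}|^2$. Finally $\frac12(1-xy)\le1-(x+y)^2/4$ whenever $x^2+y^2\le2$.
\end{proof}

Call a protocol \emph{finite} if each of its instruments, and its last measurement, has finitely many outcomes.

\begin{lemma}[finite protocols suffice]\label{lem:finite}
If an $s$-qubit protocol on $n$ copies has finitely many possible answers, then the POVM of its answer is a limit of such POVMs of finite $s$-qubit protocols on $n$ copies.
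\end{lemma}

\begin{proof}
Treat the initial register as part of the input, and use induction on $n$. The case $n=0$ is clear. For $n\ge1$, each outcome $y$ of the first instrument leaves a protocol on $n-1$ copies, with POVM $F^{(y)}$. Fix $\delta>0$. By the induction hypothesis and compactness, there is a finite list of finite protocols such that every $F^{(y)}$ is within $\delta$ of the POVM of one of them, effect by effect in operator norm. Replace $y$ by the first such index in the list, and continue with the listed protocol. The adjoint of the first instrument is completely positive and unital, so each effect of the whole protocol moves by at most $\delta$.
\end{proof}

\section{Products of Gaussian exponentials}\label{sec:exp}

\begin{lemma}[approximate commutation]\label{lem:commute}
If $u_1,\dots,u_4\in\R^p$ sum to zero, then
\[
\big\|e^{K_{u_1}}e^{K_{u_2}}e^{K_{u_3}}e^{K_{u_4}}\big\|_{\op}\le\exp\Big(C\sum_j|u_j|^2\Big).
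\]
\end{lemma}

\begin{proof}
Put $\kappa^2=\sum_j\|u_j\|_F^2$. Write $u_j=u_j'+u_j''$, where $u_j'$ collects the normal-form blocks with value at most $1$. Then $K_{u_j'}$ and $K_{u_j''}$ commute, $\|u_j'\|_{\op}\le1$, and $\|u_j''\|_1\le\|u_j\|_F^2$. For $0\le t\le1$ define
\[
G_j(t)=e^{tK_{u_1'}}\cdots e^{tK_{u_j'}},\qquad R_j(t)=e^{2itu_1'}\cdots e^{2itu_j'},
\]
with $G_0=I$ and $R_0=I$. We have $\|R_j^{\pm1}\|_{\op}\le e^8$, and telescoping gives $\|R_j-I\|_F\le C\kappa$. Moving the factors $e^{K_{u_j'}}$ to the right,
\[
e^{K_{u_1}}\cdots e^{K_{u_4}}=\Big[\prod_{j=1}^4\exp\big(G_{j-1}(1)K_{u_j''}G_{j-1}(1)^{-1}\big)\Big]G_4(1).
\]
By Lemma~\ref{lem:quad}(i),(iii), the $j$th exponent has norm at most $e^{16}\|u_j''\|_1$. So the bracket has norm at most $e^{C\kappa^2}$.

The remaining factor solves $\frac{d}{dt}G_4=K_{X(t)}G_4$, where
\[
X(t)=\sum_jR_{j-1}u_j'R_{j-1}^{-1}=-\sum_ju_j''+\sum_j[R_{j-1}-I,\,u_j']\,R_{j-1}^{-1};
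\]
the second equality uses $\sum_ju_j=0$. Since $\|AB\|_1\le\|A\|_F\|B\|_F$, we get $\|K_{X(t)}\|_{\op}\le\|X(t)\|_1\le C\kappa^2$. Gr\"onwall's inequality gives $\|G_4(1)\|_{\op}\le e^{C\kappa^2}$.
\end{proof}

Let $\Wc$ be the set of operators $W=G/\|G\|_F$, where $G$ is a finite product of factors $e^{K_u}$ with $u\in\R^p$. It contains every $\rho_\theta^{1/2}$.

For $W\in\Wc$ the density matrix $WW^\dagger$ is Gaussian. To see this, let $R$ be the corresponding product of the Hermitian matrices $e^{2iu}$. Conjugation by $GG^\dagger$ sends $c(x)$ to $c(RR^\dagger x)$. The matrix $RR^\dagger$ is positive definite and its transpose is its inverse, so its logarithm is Hermitian and antisymmetric, and equals $2i\theta$ for some $\theta\in\Ac$. Then $e^{-K_\theta}GG^\dagger$ commutes with all $c_a$ and is a scalar, which means $WW^\dagger=\rho_\theta$.

Let $\mu_W\in\R^p$ have the entries $\Tr(WW^\dagger B_j)$. For an operator $E\succeq0$ on $k$ copies and $u\in\R^p$ define
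\begin{equation}\label{eq:f}
f_E^W(u)=e^{-k\,u\cdot\mu_W}\Tr\big[E\,(W^\dagger e^{K_u}W)^{\otimes k}\big]=\Tr\big(\omega_E\,e^{H_u}\big).
\end{equation}
Here $\omega_E=W^{\otimes k}E(W^\dagger)^{\otimes k}$ and $H_u=\sum_{t=1}^k(K_u^{(t)}-u\cdot\mu_W)$, the superscript labelling the copy. The function $f_E^W$ is nonnegative. It is linear and monotone in $E$, and $f^W_{E\otimes E'}=f_E^Wf_{E'}^W$. For a POVM $\{E_y\}$ we have $\sum_yf^W_{E_y}(0)=1$.

\begin{proposition}[shifting and squaring]\label{prop:two}
There is an absolute constant $\gamma\ge1$ such that the following hold for every $W\in\Wc$.
\begin{enumerate}
\item[(i)] For each $a\in\R^p$ there is $W'\in\Wc$ such that, for all $k$, all $E\succeq0$ on $k$ copies and all $b\in\R^p$,
\[
f_E^W(a+b)\le e^{\gamma k(|a|^2+|b|^2)}f_E^{W'}(b).
\]
\item[(ii)] For all $E\succeq0$ on $k$ copies and every finitely supported positive measure $\nu$ on $\R^p$,
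\[
\Big(\int f_E^W\,d\nu\Big)^2\le f_E^W(0)\iint e^{\gamma k(|a|^2+|b|^2)}f_E^W(a+b)\,d\nu(a)\,d\nu(b).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Put $z_t=\Tr(WW^\dagger e^{tK_a})$ and $W_t=z_t^{-1/2}e^{tK_a/2}W\in\Wc$, and take $W'=W_1$. The derivative of $b\cdot\mu_{W_t}$ in $t$ is the symmetrised covariance of $K_a$ and $K_b$ in the Gaussian state $W_tW_t^\dagger$. By Lemma~\ref{lem:var} and Cauchy--Schwarz it is at most $2|a||b|$. Using this also with $b=a$, together with $\frac d{dt}\log z_t=a\cdot\mu_{W_t}$, we obtain
\[
b\cdot(\mu_{W'}-\mu_W)\le2|a||b|,\qquad \log z_1\le a\cdot\mu_W+|a|^2 .
\]
Lemma~\ref{lem:commute}, with $u_4=0$, bounds the norm of $e^{K_{a+b}/2}e^{-K_a/2}e^{-K_b/2}$. That bound is equivalent to
\[
e^{K_{a+b}}\preceq e^{C(|a|^2+|b|^2)}\,e^{K_a/2}e^{K_b}e^{K_a/2}.
\]
The three estimates combine to
\[
e^{-(a+b)\cdot\mu_W}\,W^\dagger e^{K_{a+b}}W\preceq e^{(C+2)(|a|^2+|b|^2)}\,e^{-b\cdot\mu_{W'}}\,W'^\dagger e^{K_b}W'.
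\]
Tensor powers preserve the order of positive operators, which gives (i).

(ii) Let $A=\int e^{H_a}d\nu(a)$, a Hermitian operator. By Cauchy--Schwarz, $(\Tr\omega_EA)^2\le\Tr\omega_E\cdot\Tr(\omega_EA^2)$. To bound the terms of $A^2$, write
\[
e^{H_a}e^{H_b}=e^{H_{a+b}/2}D^{\otimes k}e^{H_{a+b}/2},\qquad D=e^{-K_{a+b}/2}e^{K_a}e^{K_b}e^{-K_{a+b}/2}.
\]
The operator $e^{H_{a+b}/2}\omega_Ee^{H_{a+b}/2}$ is positive with trace $f_E^W(a+b)$. Hence $|\Tr(\omega_Ee^{H_a}e^{H_b})|\le\|D\|_{\op}^kf_E^W(a+b)$, and Lemma~\ref{lem:commute} gives $\|D\|_{\op}\le e^{C(|a|^2+|b|^2)}$.
\end{proof}

\section{The Fisher-information budget of a persistent memory}\label{sec:fisher}

Fix $m$ and $s$. In this section all protocols are finite $s$-qubit protocols, and the POVM of a protocol means the POVM $\{E_y\}$ of its complete record. All measures are positive and finitely supported on $\R^p$. Write $\hat\nu(x)=\int e^{u\cdot x}d\nu(u)$, and for $V>0$ let
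\[
\Sc_V=\big\{\nu:\ \hat\nu(x)\le e^{|x|^2/(4V)}\ \text{for all }x\in\R^p\big\}.
\]
These subgaussian measures have mass at most one. They include the weighted point masses $e^{-V|u|^2}\delta_u$. For $v,V>0$ define
\begin{equation}\label{eq:Z}
Z_k(v,V)=\sup\ \sum_y\int f_{E_y}^W(u)\,e^{-v|u|^2}\,d\nu_y(u).
\end{equation}
The supremum runs over $W\in\Wc$, over the POVMs $\{E_y\}$ of protocols on $k$ copies, and over all choices of one measure $\nu_y\in\Sc_V$ for each outcome. Clearly $Z_k\ge1$, and $Z_k$ is nonincreasing in both arguments. By Lemma~\ref{lem:quad}(iii), $\|H_u\|_{\op}\le2k\sqrt m|u|\le v|u|^2+k^2m/v$. Hence
\begin{equation}\label{eq:crude}
\log Z_k(v,V)\le k^2m/v .
\end{equation}

\begin{lemma}[joining two streams]\label{lem:join}
$Z_{2k}(2v+\gamma k,\,V)\le2^s\,Z_k(v,V)^2$.
\end{lemma}

\begin{proof}
Abbreviate $Z=Z_k(v,V)$ and $v'=v+\gamma k$, and fix $W\in\Wc$.

\emph{One stream turns subgaussian measures into a subgaussian measure.} Let $\{F_z\}$ be the POVM of a protocol on $k$ copies and let $\nu_z\in\Sc_V$. We claim that
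\begin{equation}\label{eq:claim}
d\Pi(u)=\sum_zf_{F_z}^W(u)\,e^{-v'|u|^2}d\nu_z(u)\qquad\text{satisfies}\qquad \Pi/Z\in\Sc_V .
\end{equation}
Fix $x$, put $a=x/(2(V+v'))$, and let $W'$ be given by Proposition~\ref{prop:two}(i). Let $\nu_z'$ be the image of the measure $e^{2Va\cdot u-V|a|^2}d\nu_z(u)$ under $u\mapsto b=u-a$. It belongs to $\Sc_V$, because
\[
\hat\nu_z'(x')=e^{-a\cdot x'-V|a|^2}\,\hat\nu_z(x'+2Va)\le e^{|x'|^2/(4V)}.
\]
For $u=a+b$, our choice of $a$ cancels the terms linear in $b$ in the identity
\[
u\cdot x-v'|u|^2+\gamma k(|a|^2+|b|^2)-\big(2Va\cdot u-V|a|^2\big)=(V+v'+\gamma k)|a|^2-v|b|^2 .
\]
Proposition~\ref{prop:two}(i) therefore gives
\[
\hat\Pi(x)\le e^{(V+v'+\gamma k)|a|^2}\sum_z\int f_{F_z}^{W'}(b)\,e^{-v|b|^2}d\nu_z'(b)\le Z\exp\Big(\frac{(V+v'+\gamma k)|x|^2}{4(V+v')^2}\Big).
\]
Since $V(V+v'+\gamma k)\le V(V+2v')\le(V+v')^2$, this proves \eqref{eq:claim}.

\emph{Cutting the register.} Take a protocol on $2k$ copies. Its first $k$ steps form an instrument $\{\mathcal A_h\}$ from $k$ copies to the register. Given their record $h$, the remaining steps form a POVM $\{F_{z|h}\}_z$ on the register and the last $k$ copies. The effects of the protocol are $E_{h,z}=(\mathcal A_h^*\otimes\id)(F_{z|h})$.

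Let $\{|j\rangle\}$ be an orthonormal basis of the register. Every $F\succeq0$ obeys the pinching inequality $F\preceq2^s\sum_j|j\rangle\langle j|\otimes\langle j|F|j\rangle$ \cite{Hay02}. Indeed, the right side is the sum of the conjugates of $F$ by the $2^s$ diagonal Pauli operators of the register, and one of these conjugates is $F$. Therefore
\[
E_{h,z}\preceq2^s\sum_jE'_{h,j}\otimes F_{z|h,j},\qquad E'_{h,j}=\mathcal A_h^*(|j\rangle\langle j|),\quad F_{z|h,j}=\langle j|F_{z|h}|j\rangle .
\]
Both factors come from protocols on $k$ copies. The POVM $\{E'_{h,j}\}$ belongs to the first half followed by a measurement of the register. For fixed $h$ and $j$, the POVM $\{F_{z|h,j}\}_z$ belongs to the second half started in $|j\rangle$.

Given $\nu_{h,z}\in\Sc_V$, form $\Pi_{h,j}$ as in \eqref{eq:claim} from $\{F_{z|h,j}\}_z$ and $\{\nu_{h,z}\}_z$. Then
\[
\sum_{h,z}\int f^W_{E_{h,z}}(u)\,e^{-(v+v')|u|^2}d\nu_{h,z}(u)\le2^s\sum_{h,j}\int f^W_{E'_{h,j}}(u)\,e^{-v|u|^2}d\Pi_{h,j}(u)\le2^sZ^2,
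\]
by \eqref{eq:claim} and the definition of $Z$.
\end{proof}

\begin{lemma}[taking a square root]\label{lem:root}
$Z_k\big(v+\gamma k+v^2/(2V),\ 2V+v\big)\le Z_k(v,V)^{1/2}$.
\end{lemma}

\begin{proof}
Put $V'=2V+v$, $\varrho=v/V'$, $w=v^2/(2V)$ and $v'=v+\gamma k+w$. For $\nu\in\Sc_{V'}$ let $\nu^{(2)}$ be the image of $e^{2va\cdot b-w|a|^2}d\nu(a)\,d\nu(b)$ under $(a,b)\mapsto a+b$. Since $w\ge v^2/V'$,
\[
\widehat{\nu^{(2)}}(x)=\int e^{a\cdot x-w|a|^2}\,\hat\nu(x+2va)\,d\nu(a)\le e^{|x|^2/(4V')}\,\hat\nu\big((1+\varrho)x\big)\le\exp\Big(\frac{(2+2\varrho+\varrho^2)|x|^2}{4V'}\Big).
\]
Now $V/V'=(1-\varrho)/2$ and $(1+\varrho+\varrho^2/2)(1-\varrho)\le1$, so $\nu^{(2)}\in\Sc_V$.

Apply Proposition~\ref{prop:two}(ii) to the measure $e^{-v'|u|^2}d\nu(u)$. Using $|a|^2+|b|^2=|a+b|^2-2a\cdot b$ and dropping the factor $e^{-w|b|^2}$, we find
\[
\Big(\int f_E^W(u)\,e^{-v'|u|^2}d\nu(u)\Big)^2\le f_E^W(0)\int f_E^W(u)\,e^{-v|u|^2}d\nu^{(2)}(u).
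\]
Take $E=E_y$ and $\nu=\nu_y$, extract square roots and sum over $y$. Cauchy--Schwarz and $\sum_yf^W_{E_y}(0)=1$ bound the result by $Z_k(v,V)^{1/2}$.
\end{proof}

\begin{lemma}[the induction]\label{lem:induct}
For an integer $L\ge1$ and $n=2^L$,
\[
\log Z_n\big(7\gamma Ln,\ 167\gamma L^2n\big)\le\frac{m}{4\gamma L^2}+\frac{sL\log2}{2}.
\]
\end{lemma}

\begin{proof}
\emph{One copy.} Start from $(v_0,V_0)=(\gamma L,16\gamma L)$, where $\log Z_1\le m/(\gamma L)$ by \eqref{eq:crude}. Apply Lemma~\ref{lem:root} repeatedly, so that $v_{j+1}=v_j+\gamma+v_j^2/(2V_j)$ and $V_{j+1}=2V_j+v_j$. Induction shows that for $j\le2L$,
\[
v_j\le\gamma L+j\gamma+\sum_{l<j}2^{-l-1}\gamma L\le4\gamma L,\qquad 16\gamma L\,2^j\le V_j\le(20\cdot2^j-4)\gamma L .
\]
Take $j=\lceil\log_2(4L)\rceil\le2L$, for which $4L\le2^j<8L$. By monotonicity,
\[
\log Z_1(4\gamma L,\,160\gamma L^2)\le m/(4\gamma L^2).
\]

\emph{Doubling.} Put $\alpha_j=\gamma(4L+3j)$ and $\beta_j=\gamma L(160L+7j)$. Let $k=2^j$ with $0\le j<L$, and let $\alpha=\alpha_j+\gamma/2\le7\gamma L$. Lemma~\ref{lem:join} gives $Z_{2k}(2k\alpha,k\beta_j)\le2^sZ_k(k\alpha_j,k\beta_j)^2$. Lemma~\ref{lem:root}, for $2k$ copies, then gives
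\[
Z_{2k}\big(2k(\alpha+\gamma+\alpha^2/\beta_j),\ 2k(\beta_j+\alpha)\big)\le2^{s/2}Z_k(k\alpha_j,k\beta_j).
\]
Since $\alpha^2/\beta_j\le49\gamma/160$, the two arguments on the left are at most $2k\alpha_{j+1}$ and $2k\beta_{j+1}$. So $\log Z_{2^j}(2^j\alpha_j,2^j\beta_j)$ increases by at most $\frac s2\log2$ at each of the $L$ steps.
\end{proof}

For a finite POVM $\{E_y\}$ on $n$ copies, with zero effects deleted, put $q_\theta(y)=\Tr(E_y\rho_\theta^{\otimes n})>0$. The trace of its Fisher information matrix is $\tr I(\theta)=\sum_yq_\theta(y)|\nabla\log q_\theta(y)|^2$. Let $r_0=1/(10\sqrt3)$. We use the following formula of \cite[Lemmas~3.2 and~3.3, and the proof of Prop.~3.4]{Rub26a}: for $|\theta|\le r_0$ there is a real symmetric $p\times p$ matrix $\mathcal T$ with $\|\mathcal T\|_{\op}^2<2$ such that
\begin{equation}\label{eq:score}
\partial_j\rho_\theta=\sum_l\mathcal T_{jl}\ \rho_\theta^{1/2}\big(B_l-\Tr(\rho_\theta B_l)I\big)\rho_\theta^{1/2}.
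\end{equation}

\begin{proposition}[uniform Fisher bound with memory]\label{prop:fisher}
For every finite $s$-qubit protocol on $n\ge1$ copies and every $|\theta|\le r_0$,
\[
\tr I(\theta)\le Cn\min\big\{m^2,\ m+s\log^3(2n)\big\}.
\]
\end{proposition}

\begin{proof}
Appending copies that are ignored at most doubles $n$, so we may assume $n=2^L$ with $L\ge1$. Take $W=\rho_\theta^{1/2}$ and write $f_y=f^W_{E_y}$. Then $f_y(0)=q_\theta(y)$. Put $\xi_y=\nabla f_y(0)/f_y(0)$, so that $u\cdot\xi_y$ is the mean of $H_u$ in the state $\omega_{E_y}/q_\theta(y)$. By \eqref{eq:score} and the product rule, $\nabla\log q_\theta(y)=\mathcal T\xi_y$. Hence $\tr I(\theta)\le2\sum_yq_\theta(y)|\xi_y|^2$.

Jensen's inequality for the spectral distribution of $H_u$ gives $f_y(u)\ge q_\theta(y)e^{u\cdot\xi_y}$. In \eqref{eq:Z} choose $\nu_y=e^{-V|u_y|^2}\delta_{u_y}$ with $u_y=\xi_y/(2(v+V))$. This yields
\[
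Z_n(v,V)\ge\sum_yq_\theta(y)\exp\frac{|\xi_y|^2}{4(v+V)}\ge\exp\frac{\sum_yq_\theta(y)|\xi_y|^2}{4(v+V)} .
\]
The parameters of Lemma~\ref{lem:induct} have $v+V\le174\gamma L^2n$. Therefore
\[
\sum_yq_\theta(y)|\xi_y|^2\le n\,(174\,m+242\,\gamma sL^3).
\]

For the other bound, let $e_j$ be a coordinate vector. The square of the $j$th entry of $\xi_y$ is at most the mean of $H_{e_j}^2$ in $\omega_{E_y}/q_\theta(y)$. Since $\sum_y\omega_{E_y}=\rho_\theta^{\otimes n}$ and $\Tr(\rho_\theta^{\otimes n}H_{e_j}^2)\le n$, we get $\sum_yq_\theta(y)|\xi_y|^2\le np\le2nm^2$.
\end{proof}

\section{The van Trees step and proof of the lower bound}\label{sec:vantrees}

Let $0<\epsilon\le1/3600$. Put $r=120\sqrt3\,\epsilon\le r_0$ and $Q=[-r/\sqrt p,\,r/\sqrt p]^p$, so that $|\theta|\le r$ on $Q$. We quote two statistical facts, neither of which depends on how the measurement is implemented.

\begin{lemma}[amplification and projection; {\cite[Prop.~5.4 and Lemma~6.3]{Rub26a}}]\label{lem:amplify}
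There is a measurable rule that assigns a point $\hat\theta\in Q$ to any $99$ density matrices and has the following property. If $\theta\in Q$ and the matrices are independent samples of an estimate that lies within trace distance $\epsilon$ of $\rho_\theta$ with probability at least $2/3$, then $|\hat\theta-\theta|\le r/5$ with probability at least $0.99$.
\end{lemma}

\begin{lemma}[van Trees inequality; {\cite{GL95}}, with the prior of {\cite[Lemmas~6.1 and~6.2]{Rub26a}}]\label{lem:vt}
If a finite POVM on copies of $\rho_\theta$ has $\tr I(\theta)\le J$ throughout $Q$, then every estimator $\hat\theta$ based on its outcome satisfies
\[
\sup_{\theta\in Q}\E_\theta|\hat\theta-\theta|^2\ge\frac{p^2}{J+\pi^2p^2/r^2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run the protocol $99$ times in succession, resetting the register between runs, and apply Lemma~\ref{lem:amplify}. This is an $s$-qubit protocol on $n=99N$ copies. As $Q$ has diameter $2r$, its mean-square error at every $\theta\in Q$ is at most $(r/5)^2+0.01(2r)^2=0.08r^2$.

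Round its answer to a fine finite net of $Q$ and apply Lemma~\ref{lem:finite}. We obtain a finite $s$-qubit protocol on $n$ copies whose mean-square error is at most $0.09r^2$ on $Q$. Since $0.09<1/(1+\pi^2)$, Lemma~\ref{lem:vt} forces $\sup_Q\tr I>p^2/r^2$. In particular $N\ge1$, and Proposition~\ref{prop:fisher} gives
\[
CN\min\big\{m^2,\ m+s\log^3(198N)\big\}\ge\frac{p^2}{r^2}\ge\frac{m^4}{43{,}200\,\epsilon^2}.
\]
If $N\ge m^3/\epsilon^2$, then \eqref{eq:main} holds with any $c_0\le\frac12$. Otherwise $\log(198N)\le C\log(m/\epsilon)$, and the display bounds $N$ below by a constant multiple of each of the two terms in \eqref{eq:main}.

Only the states $\rho_\theta$ with $\theta\in Q$ were used. Their covariance matrices have norm at most $\tanh r$, which gives the statement about $\Gc$.
\end{proof}

\section{Comparing covariance distance with purified distance}\label{sec:metric}

Near pure states the Frobenius distance of covariance matrices does not control the trace distance uniformly in $m$ \cite[Sec.~7]{Rub26a}. We therefore use a norm adapted to a current estimate. Fix a covariance matrix $\Gamma_0$ and a scale $0<\lambda\le1$, and define
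\[
\Uc=(1+\lambda)\id-\Jc_{\Gamma_0}^2,\qquad \|X\|_w^2=\langle X,\Uc^{-1}X\rangle .
\]
The map $\Uc$ is positive definite and preserves $\Ac$, and so do its real powers. In this section, matrix entries refer to an orthonormal eigenbasis of $i\Gamma_0$, with eigenvalues $x_j$. Then
\[
\|X\|_w^2=\sum_{j,l}\frac{|X_{jl}|^2}{w_{jl}},\qquad w_{jl}=1+\lambda-\frac{(x_j+x_l)^2}4\ge\lambda .
\]
The inequality $|x_j-x_l|+|x_j+x_l|\le2$ gives the first of the estimates
\begin{equation}\label{eq:weights}
|x_j-x_l|\le2w_{jl},\qquad w_{kl}\le w_{jl}+|x_j-x_k|\le w_{jl}+2w_{jk}\le\frac3\lambda\,w_{jk}w_{jl}.
\end{equation}
The second uses that $(x+y)^2/4$ is $1$-Lipschitz in each variable on $[-1,1]^2$.

\begin{proposition}[uniform purified-distance comparison]\label{prop:metric}
For every covariance matrix $\Gamma$,
\[
P(\sigma_\Gamma,\sigma_{\Gamma_0})\le4\|\Gamma-\Gamma_0\|_w+6\sqrt{m\lambda}.
\]
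\end{proposition}

\begin{proof}
\emph{Purification.} We use the standard purification of a quasi-free state (cf.\ \cite{PS70}). Put $A=(I+i\Gamma)^{1/2}$ and $S=(I+\Gamma^2)^{1/2}=A\bar A$. The matrix
\[
\tilde\Gamma=\begin{pmatrix}\Gamma&S\\-S&-\Gamma\end{pmatrix}
\]
is real antisymmetric and squares to $-I$. It is thus the covariance matrix of a pure Gaussian state $\psi$ on $2m$ modes, which purifies $\sigma_\Gamma$. Define $A_0,S_0,\tilde\Gamma_0,\psi_0$ from $\Gamma_0$ in the same way.

In the normal form of $\tilde\Gamma_0$ we have $|\psi_0\rangle\langle\psi_0|=\prod_{j=1}^{2m}\frac12(I+Z_j)\succeq I-\sum_j\frac12(I-Z_j)$, and $\sum_jZ_j=K_{\tilde\Gamma_0}$. By Uhlmann's theorem,
\[
P^2\le1-|\langle\psi_0|\psi\rangle|^2\le m-\tfrac14\langle\tilde\Gamma_0,\tilde\Gamma\rangle=\tfrac18\|\tilde\Gamma-\tilde\Gamma_0\|_F^2=\tfrac14\big(\|\Gamma-\Gamma_0\|_F^2+\|S-S_0\|_F^2\big).
\]
The matrices $A$ and $A_0$ have norm at most $\sqrt2$, so each of the last two norms is at most $2\sqrt2\|A-A_0\|_F$. Hence $P\le2\|A-A_0\|_F$.

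\emph{Square roots.} Let $D=(A^2+\lambda I)^{1/2}$ and $D_0=(A_0^2+\lambda I)^{1/2}$. They differ from $A$ and $A_0$ by at most $\sqrt{2m\lambda}$ in Frobenius norm. The matrix $D_0$ is diagonal with entries $d_j=(1+\lambda+x_j)^{1/2}$. Let $X$ be the Hermitian solution of
\[
D_0X+XD_0=D^2-D_0^2=i(\Gamma-\Gamma_0).
\]
Because $(d_j+d_l)^2\ge2+2\lambda+x_j+x_l\ge w_{jl}$, we have $\|X\|_F\le\|\Gamma-\Gamma_0\|_w$.

The Hermitian matrix $H=D_0+X$ satisfies $D_0H+HD_0=D^2+D_0^2\succ0$. Testing this on eigenvectors of $H$ shows $H\succ0$. Moreover $H^2=D^2+X^2$. The Powers--St{\o}rmer inequality \cite[Lemma~4.1]{PS70} states that $\|H-D\|_F^2\le\|H^2-D^2\|_1$ for positive $H$ and $D$, and here it gives $\|H-D\|_F\le\|X\|_F$. So $\|D-D_0\|_F\le2\|X\|_F$, and
\[
\|A-A_0\|_F\le2\|\Gamma-\Gamma_0\|_w+2\sqrt{2m\lambda}.
\]
The claim follows since $4\sqrt2<6$.
\end{proof}

\begin{lemma}[total variance]\label{lem:totalvar}
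Let $e_1,\dots,e_p$ be a Frobenius-orthonormal basis of $\Ac$. For every covariance matrix $\Gamma$,
\[
\sum_{\alpha=1}^p\Var_\Gamma\big(K_{\Uc^{-1/2}e_\alpha}\big)\le4m^2+4m\sqrt{6m/\lambda}\;\|\Gamma-\Gamma_0\|_w .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:var}, the sum is at most the trace of the positive map $\Uc^{-1/2}(\id-\Jc_\Gamma^2)\Uc^{-1/2}$ on all complex matrices. We evaluate this trace on the matrix units $E_{jl}$. Put $Y=\Gamma-\Gamma_0$ and $x_j'=(i\Gamma)_{jj}\in[-1,1]$. Then
\[
1-\|\Jc_\Gamma E_{jl}\|_F^2\le1-\langle E_{jl},\Jc_\Gamma E_{jl}\rangle^2=1-\tfrac14(x_j'+x_l')^2\le w_{jl}+|Y_{jj}|+|Y_{ll}| .
\]
The trace is therefore at most $4m^2+2\sum_{j,l}|Y_{ll}|/w_{jl}$. The case $k=l$ of \eqref{eq:weights} gives $1/w_{jl}\le\sqrt{3/(\lambda w_{ll})}$, and Cauchy--Schwarz gives $\sum_l|Y_{ll}|/\sqrt{w_{ll}}\le\sqrt{2m}\|Y\|_w$.
\end{proof}

A \emph{random direction} is a matrix $h=\Uc^{-1/2}g\in\Ac$, where $g=\sum_\alpha\pm e_\alpha$ has independent uniform signs in a fixed orthonormal basis of $\Ac$. Write $\ad_hX=[h,X]$, and let $\ad_h^*$ be the adjoint of this map for $\|\cdot\|_w$.

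\begin{lemma}[random commutators]\label{lem:ad}
For a random direction $h$ and a fixed matrix $X$:
\begin{enumerate}
\item[(i)] $\|\ad_hX\|_w^2\le(12p/\lambda)\|X\|_w^2$ for every choice of the signs;
\item[(ii)] $\E\|\ad_hX\|_w^2$ and $\E\|\ad_h^*X\|_w^2$ are at most $(24m/\lambda)\|X\|_w^2$;
\item[(iii)] $\|\ad_h\Gamma_0\|_w^2\le4p$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\|g\|_F^2=p$, and Bessel's inequality gives $\E|\langle Y,g\rangle|^2\le\|Y\|_F^2$ for every complex matrix $Y$. Use the coordinates $X_{kl}/\sqrt{w_{kl}}$, which are orthonormal for $\|\cdot\|_w$. Left multiplication by $h$ acts on each column $l$ separately, through the matrix
\[
(G_l)_{jk}=g_{jk}\Big(\frac{w_{kl}}{w_{jk}w_{jl}}\Big)^{1/2}.
\]
By \eqref{eq:weights} the factor multiplying $g_{jk}$ is at most $\sqrt{3/\lambda}$. Hence $\|G_l\|_{\op}^2\le\|G_l\|_F^2\le3p/\lambda$. For a fixed vector $\xi$, each of the $2m$ entries of $G_l\xi$, and of $G_l^\dagger\xi$, has second moment at most $3|\xi|^2/\lambda$ by the Bessel bound. Right multiplication acts on the rows in the same way. Combining the two multiplications costs a factor $4$ in squared norms, which gives (i) and (ii).

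For (iii), $\|[h,\Gamma_0]\|_w^2=\sum_{j,l}|g_{jl}|^2(x_j-x_l)^2/w_{jl}^2\le4p$ by \eqref{eq:weights}.
\end{proof}

\section{Tightness on all Gaussian states}\label{sec:tight}

The protocol maintains an estimate $\Gamma_0$ and a scale $\lambda$ such that the true covariance matrix $\Gamma$ satisfies
\begin{equation}\label{eq:inv}
\|\Gamma-\Gamma_0\|_w^2\le m\lambda ,
\end{equation}
and it halves $\lambda$ in each round. Put $\Lambda=1+m^2/(m+s)$.

\begin{proposition}[one refinement]\label{prop:refine}
Given $\Gamma_0$ and $\lambda$, an $s$-qubit protocol can use at most $C\Lambda m/\lambda$ copies of $\sigma_\Gamma$ to produce $\hat\Gamma\in\Ac$ with the following guarantee. If \eqref{eq:inv} holds, then $\|\hat\Gamma-\Gamma\|_w\le\frac1{30}\sqrt{m\lambda}$ with probability at least $2/3$.
\end{proposition}

\begin{proof}
Let $\eta=2^{-b}$, where $b\ge9$ is an absolute integer fixed at the end of the proof. Until then the constants $C$ do not depend on $\eta$. Put $\Delta=\Gamma-\Gamma_0$ and
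\begin{equation}\label{eq:params}
n=\Big\lceil\frac m{\eta\lambda}\Big\rceil,\qquad \tau^2=\frac{\eta^3\lambda}{m^3},\qquad\text{so that}\qquad \frac\eta{m\lambda}\le(n\tau)^2\le\frac{4\eta}{m\lambda}.
\end{equation}
For $h\in\Ac$ let $O_h=2K_h-\langle h,\Gamma_0\rangle I$. Its mean in a state $\sigma_{\Gamma'}$ is $\langle h,\Gamma'-\Gamma_0\rangle$. We first treat the case $s\ge\max\{m,b\}$.

\emph{A pass.} Let $M=\min\{p,\lfloor s/b\rfloor\}$. Use the register to hold $M$ probes of $b$ qubits each, and prepare each probe in the state
\[
\sum_{l=0}^{2^b-1}\psi_l|l\rangle,\qquad \psi_l=\sqrt{2\eta}\,\sin(\pi\eta l).
\]
Draw independent random directions $h_j=\Uc^{-1/2}g_j$ for $1\le j\le M$. When a copy arrives, apply the unitary
\begin{equation}\label{eq:gate}
\sum_l|l\rangle\langle l|\otimes e^{il\tau O_{h_j}}
\end{equation}
to probe $j$ and the copy, for $j=1,\dots,M$ in this order, and then discard the copy. After $n$ copies, measure each probe in the eigenbasis of the cyclic shift $S|l\rangle=|l-1\bmod2^b\rangle$. If probe $j$ gives the eigenvalue $\zeta_j$, set $\hat y_j=\operatorname{Im}\zeta_j/(n\tau)$. We show that this estimates $y_j=\langle h_j,\Delta\rangle$ with
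\begin{equation}\label{eq:mse}
\E(\hat y_j-y_j)^2\le C\eta\,m\lambda ,
\end{equation}
the expectation being over the directions and the outcomes.

\emph{What one probe sees.} Gates \eqref{eq:gate} acting on different copies commute. We may therefore imagine that probe $1$ meets all $n$ copies first, then probe $2$ does, and so on. The gates of later probes do not affect the reduced state of probe $j$. Tracing out the earlier probes leaves the copies in a mixture of states $\sigma_{\Gamma^{(j)}}^{\otimes n}$. By Lemma~\ref{lem:quad}(ii),
\[
\Gamma^{(1)}=\Gamma,\qquad \Gamma^{(j+1)}=e^{A_j}\Gamma^{(j)},\qquad A_j=-4\tau l_j\ad_{h_j},
\]
where the $l_j$ are independent of each other and of the directions, and take the value $l$ with probability $\psi_l^2$. Note that $(h_j,l_j)$ is independent of $\Gamma^{(j)}$.

Probe $j$ then ends in a mixture of the states $\sum_l\psi_le^{il\varphi}|l\rangle$ with $\varphi=n\tau o_j$. Here $o_j$ is distributed as the average of $n$ independent measurements of $O_{h_j}$ in the state $\sigma_{\Gamma^{(j)}}$.

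\emph{The disturbance is small.} Put $Y_j=\Gamma^{(j)}-\Gamma$ and $a_j=\E\|Y_j\|_w^2$. We have $(4\tau l_j)^2\le16\eta\lambda/m^3$ and $p\le2m^2$. By Lemma~\ref{lem:ad}(i), the map $A_j$ has norm at most $\sqrt{384\eta/m}\le1$ with respect to $\|\cdot\|_w$. The power series then give, for all $X$ and $Y$,
\[
\|(e^{A_j}-\id)X\|_w^2\le3\|A_jX\|_w^2,\qquad |\langle Y,(\cosh A_j-\id)X\rangle_w|\le\|A_j^*Y\|_w\|A_jX\|_w .
\]
Expand the squared norm of $Y_{j+1}=Y_j+(e^{A_j}-\id)\Gamma^{(j)}$. The law of $A_j$ is symmetric, so in the expected cross term $e^{A_j}$ may be replaced by $\cosh A_j$. This gives
\[
a_{j+1}\le a_j+\E\|A_j^*Y_j\|_w^2+4\,\E\|A_j\Gamma^{(j)}\|_w^2 .
\]
Insert $\Gamma^{(j)}=\Gamma_0+\Delta+Y_j$, and use Lemma~\ref{lem:ad}(ii),(iii) together with \eqref{eq:inv}:
\[
a_{j+1}\le a_j+\frac{C\eta\lambda}{m^3}\Big(p+\frac m\lambda(m\lambda+a_j)\Big)\le a_j+\frac{C\eta}{m^2}(a_j+m\lambda).
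\]
Since $a_1=0$ and $M\le2m^2$, it follows that $a_j\le C\eta m\lambda$ for all $j\le M$.

Given $h_j$ and $\Gamma^{(j)}$, the variable $o_j$ has mean $y_j+\langle h_j,Y_j\rangle$ and variance $4\Var_{\Gamma^{(j)}}(K_{h_j})/n$. Averaging over the signs in $h_j$ turns $\langle h_j,Y_j\rangle^2$ into $\|Y_j\|_w^2$, and turns $\Var_{\Gamma^{(j)}}(K_{h_j})$ into the sum in Lemma~\ref{lem:totalvar}. As $\E\|\Gamma^{(j)}-\Gamma_0\|_w\le C\sqrt{m\lambda}$, we obtain
\begin{equation}\label{eq:o}
\E(o_j-y_j)^2\le a_j+Cm^2/n\le C\eta m\lambda .
\end{equation}

\emph{Readout.} Let $\psi_\varphi=\sum_l\psi_le^{il\varphi}|l\rangle$. The sine vanishes at both $l=0$ and $l=2^b$, so the cyclic shift produces no boundary term. In the state $\psi_\varphi$, therefore,
\[
\E|\zeta_j-e^{i\varphi}|^2=|(S-e^{i\varphi})\psi_\varphi|^2=\sum_{l=0}^{2^b-1}(\psi_{l+1}-\psi_l)^2\le2\pi^2\eta^2 .
\]
The sine function is $1$-Lipschitz and $|\sin x-x|\le x^2$, so
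\[
|\hat y_j-y_j|\le\frac{|\zeta_j-e^{i\varphi}|}{n\tau}+|o_j-y_j|+n\tau\,y_j^2 .
\]
Here $y_j=\langle g_j,\Uc^{-1/2}\Delta\rangle$ is a Rademacher sum, so $\E y_j^4\le3\|\Delta\|_w^4\le3(m\lambda)^2$. By \eqref{eq:params} and \eqref{eq:o}, each of the three terms has mean square at most $C\eta m\lambda$. This proves \eqref{eq:mse}.

\emph{Least squares.} There is an absolute $C_0$ such that, for $R\ge C_0p$, an $R\times p$ matrix of independent uniform signs has least singular value at least $\sqrt{R/2}$ with probability at least $0.9$ \cite[Thm.~4.6.1]{Ver18}. Perform $\lceil C_0p/M\rceil$ passes with fresh directions, obtaining $R\ge C_0p$ pairs $(g_j,\hat y_j)$. Let $\hat X\in\Ac$ minimise $\sum_j(\hat y_j-\langle g_j,X\rangle)^2$, and put $\hat\Gamma=\Gamma_0+\Uc^{1/2}\hat X$. When the singular value bound holds,
\[
\|\hat\Gamma-\Gamma\|_w^2=\|\hat X-\Uc^{-1/2}\Delta\|_F^2\le\frac2R\sum_{j=1}^R(\hat y_j-y_j)^2 .
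\]
By \eqref{eq:mse}, Markov's inequality and a union bound, $\|\hat\Gamma-\Gamma\|_w^2\le C\eta m\lambda$ with probability at least $0.8$. The number of copies is $\lceil C_0p/M\rceil n\le Cb(1+m^2/s)n$.

\emph{Small memory.} If $s<\max\{m,b\}$ we leave the register unused. Work in the modes of the real normal form of $\Gamma_0$. For each unordered pair of modes $\{j,l\}$, with $j=l$ allowed, $\Uc$ preserves the space of matrices in $\Ac$ supported on the $2\times2$ blocks $(j,l)$ and $(l,j)$. That space has dimension at most four. Choose an orthonormal basis $(e_\alpha)$ of $\Ac$ adapted to these spaces.

Quadratic operators on disjoint sets of modes commute, and distinct pairs with the same value of $j+l\bmod m$ are disjoint. So the observables $O_{\Uc^{-1/2}e_\alpha}$ fall into at most $4m$ commuting families. Measure each family on $n$ copies, let $\hat y_\alpha$ be the sample means, and put $\hat\Gamma=\Gamma_0+\sum_\alpha\hat y_\alpha\Uc^{1/2}e_\alpha$. Lemma~\ref{lem:totalvar} and \eqref{eq:inv} give $\E\|\hat\Gamma-\Gamma\|_w^2\le Cm^2/n\le C\eta m\lambda$. By Markov's inequality, $\|\hat\Gamma-\Gamma\|_w^2\le C\eta m\lambda$ with probability at least $0.8$. The number of copies is at most $4mn$.

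Finally, fix $b$ so that $C\eta\le1/900$ in both cases. Both copy counts are then $O(\Lambda m/\lambda)$.
\end{proof}

\begin{lemma}[damped update]\label{lem:update}
Assume \eqref{eq:inv} and $\|\hat\Gamma-\Gamma\|_w\le\frac1{10}\sqrt{m\lambda}$. Let $\Gamma'$ be the covariance matrix nearest to $\hat\Gamma$ in $\|\cdot\|_w$, and let $\Gamma_1=\frac34\Gamma'+\frac14\Gamma_0$. Then \eqref{eq:inv} holds for the estimate $\Gamma_1$ and the scale $\lambda/2$, in the norm that they define.
\end{lemma}

\begin{proof}
The covariance matrices form a closed convex set containing $\Gamma$, so $\|\Gamma'-\Gamma\|_w\le\|\hat\Gamma-\Gamma\|_w$. Hence $\|\Gamma_1-\Gamma\|_w\le\frac{13}{40}\sqrt{m\lambda}$ in the old norm. By convexity,
\[
\|\Jc_{\Gamma_1}X\|_F^2\le\tfrac34\|X\|_F^2+\tfrac14\|\Jc_{\Gamma_0}X\|_F^2 .
\]
So the new map $\Uc_1=(1+\lambda/2)\id-\Jc_{\Gamma_1}^2$ satisfies $\Uc_1\succeq\Uc/4$, and $\Uc_1^{-1}\preceq4\,\Uc^{-1}$. The squared error in the new norm is at most $4(13/40)^2m\lambda<m\lambda/2$.
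\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Begin with $\Gamma_0=0$ and $\lambda=1$. Then $\Uc=2\id$, and \eqref{eq:inv} holds because $\|\Gamma\|_F^2\le2m$. Let $J$ be the least integer with $100m2^{-J}\le\epsilon^2$, so that $2^J\le200m/\epsilon^2$.

In round $j=0,\dots,J-1$ the scale is $\lambda=2^{-j}$; put $d=\frac1{30}\sqrt{m\lambda}$. Run Proposition~\ref{prop:refine} independently $C(J-j)$ times. Select an output that has more than half of all outputs within $\|\cdot\|_w$-distance $2d$, or any output if there is none. If more than half of the runs succeed, such an output exists, and it lies within $3d$ of $\Gamma$ because two majorities intersect. Conditional on \eqref{eq:inv}, Hoeffding's inequality bounds the probability that at most half succeed by $\frac132^{j-J}$, for a suitable $C$. Update the estimate and the scale as in Lemma~\ref{lem:update}.

With probability at least $2/3$ no round fails, and \eqref{eq:inv} then holds with $\lambda=2^{-J}$. We return the Gaussian state of the last estimate. By Proposition~\ref{prop:metric} it is within purified distance $10\sqrt{m2^{-J}}\le\epsilon$ of $\sigma_\Gamma$. All passes reuse the same register, and the total number of copies is at most
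\[
C\Lambda m\sum_{j<J}(J-j)2^j\le C\Lambda m2^J\le C\Lambda m^2/\epsilon^2,
\]
which is \eqref{eq:upper}.
\end{proof}

For $s\le m$ the rate in Theorem~\ref{thm:upper} is the single-copy rate, which in trace distance is due to Rubin \cite[Thm.~2.2]{Rub26c}. The new range is $s\gg m$.

\section{Open questions}\label{sec:open}

\paragraph{The logarithmic factor.}
One logarithm in Proposition~\ref{prop:fisher} counts the levels at which the register is cut. The other two come from the ratio $V/n$ in Lemma~\ref{lem:induct}, which has to absorb the errors of Proposition~\ref{prop:two} at every level.
\begin{question}
What is the order of the largest Fisher trace that an $s$-qubit protocol can extract from $n$ copies at $\theta=0$, as a function of $m$, $s$ and $n$ together?
\end{question}

\paragraph{Bosons.}
Lemmas~\ref{lem:var} and~\ref{lem:commute} use the boundedness of fermionic fields, and we have no bosonic substitute for them.
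\begin{question}
How does the copy complexity of bosonic Gaussian tomography depend on the number of persistent qubits and on the temperature?
\end{question}

\section{Discussion}\label{sec:discussion}

\paragraph{Physical and mathematical utility.}
At inverse-polynomial accuracy, a device that characterises free-fermion states at the collective rate must hold about one qubit for each unknown parameter, up to logarithmic factors, however long its coherence time. This is a factor of about $m$ more than one copy occupies. The gates \eqref{eq:gate} are Gaussian unitaries controlled by a constant number of qubits, so they respect fermionic parity and never involve two copies at once. On the mathematical side, the induction of Section~\ref{sec:fisher} uses fermions only through Proposition~\ref{prop:two} and the bound $\|K_u\|_{\op}\le\sqrt m|u|$. The latter is the dual form of the covariance inequality behind \cite{Rub26a}, whose use for single-copy lower bounds is credited there to King, Gosset, Kothari and Babbush \cite{KGKB25}.

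\paragraph{Relation to block measurements.}
A protocol on blocks of $k$ copies is a $(k-1)m$-qubit protocol. On $\Gc$, Theorem~\ref{thm:main} shows that the block protocol of \cite[Thm.~2.3]{Rub26c} is optimal up to logarithms among all uses of that memory. On the class of all Gaussian states, Corollary~\ref{cor:main}(iii) shows that collecting blocks of uncompressed copies is not optimal. The block lower bounds for Gaussian states \cite{Rub26b} and for qudits \cite{KLMR26} add up Fisher information over blocks by the chain rule. Lemmas~\ref{lem:join} and~\ref{lem:root} take the place of that step.

\paragraph{Relation to other bounded-memory lower bounds.}
Bounded quantum memory was studied for Pauli observables by Chen, Cotler, Huang and Li \cite{CCHL21} and by Chen, Gong and Ye \cite{CGY24}. Their lower bounds decrease exponentially in the number of memory qubits. Tao and Shen \cite{TS26a,TS26b} work in the persistent model used here. They determine the cost of estimating low-weight Pauli observables and Majorana cross correlations entry by entry, for memories of logarithmically many qubits. These results concern other estimation tasks and do not give Theorem~\ref{thm:main}, which needs a loss linear in $s$ for registers as large as about $m$ whole copies.

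\end{document}
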